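# Feed-forward vs Attention after One Gradient Step: A Short Proof by Counting Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Feed-forward and attention layers appear to play different roles in language models. Chen, Bruna and Bietti (2025) quantify this on a noisy recall task: after one gradient step, the feed-forward layer favors a generic token by a margin of order $1$, and attention by a margin of order $1/N$, where $N$ is the vocabulary size. Their proof treats ten cases using seven moment lemmas. We give a short, self-contained proof from a single estimate on the transition probabilities of the data. It applies to all vocabulary sizes, context lengths and sample sizes, and it sharpens the attention bound. It also determines how large the vocabulary and context must be for the original inequalities to hold, and restores a factor of two due to the previous-token embedding.

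## 1 Introduction

A language model can predict the next token from frequent word pairs, or by retrieving information from its context. Chen et al. (2025) study how a Transformer divides these two jobs among its layers. In their task, a trigger token is followed either by a fixed noise token or by a target that must be read from the context. Their main result, Theorem 1, estimates how strongly each layer predicts the noise token after one gradient step.

Most of the original proof (their Appendices D and E) concerns the gradient of the value matrix. Its entries are divided into ten classes, and a mean, variance and range are computed for each. These computations rest on seven lemmas about coupled recurrences for token counts.

In this paper, we remove both the classification and the coupled recurrences. A margin does not change when all logits are shifted, so it can be written in terms of nonnegative token frequencies. All moments of these frequencies are controlled by the expected number of returns to a token. That number is small because the chain enters the trigger with probability $1/N$ and leaves it with constant probability.

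- We prove the theorem from one counting lemma and Bernstein's inequality, keeping track of all lower-order terms.
- We show that the hypothesis "$N,T\gg1$" must mean $\min\{N^2,T\}=\Omega(m/L)$ if the original inequalities are read literally. Here $T$ is the context length, $m$ the sample size and $L$ the logarithmic factor in the bounds.
- The same proof lowers the sample size sufficient for attention to predict the noise from order $NL$ to order $(1+N/T)L$.

**Related work.** The task and the theorem are due to Chen et al. (2025), whose proof is the only earlier one we know. We keep their outer strategy of Bernstein's inequality and a union bound over token pairs. The noiseless task and the outer-product form of the gradients come from Bietti et al. (2023).

Later works study related settings. Nguyen and Nguyen-Tang (2025) prove convergence for reparameterized Transformers on a modified recall task. Vural et al. (2026) analyze a few finite-sample steps with non-orthogonal embeddings, and Im et al. (2026) describe early weights through leading terms of the gradient.

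Bounding the moments of an occupation time by ordering the visits is a classical method of Kac (see Darling and Kac, 1957), and the resulting inequality is often called Khas'minskii's lemma. Fitzsimmons and Pitman (1999) give a survey. We prove the instance that we use.

## 2 Preliminaries

This section recalls the setting of Chen et al. (2025) and the statement to be proved.

### 2.1 Noisy In-context Recall

**Data and task.** Let $N,T\ge2$ and fix $\alpha\in(0,1)$. The tokens are $1,\dots,N+1$, among them a trigger $q\in[N]$ and the noise token $\tau=N+1$. An example $(z_{1:T},y)$ is drawn in three stages.

i. The target $\bar y$ and the first token $z_1$ are independent and uniform on $[N]$.

ii. Given $\bar y$, the tokens $z_{1:T-1}$ form a Markov chain. A token other than $q$ is followed by a uniform element of $[N]$. The trigger is followed by $\tau$ with probability $\alpha$ and by $\bar y$ otherwise.

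iii. The last token is $z_T=q$. By an independent coin flip, the label $y$ is $\tau$ with probability $\alpha$ and $\bar y$ otherwise.

**Model.** The input embeddings $\mathbf W_E(k),\widetilde{\mathbf W}_E(k)$, $k\in[N+1]$, form an orthonormal family in $\mathbb R^d$. The matrix $\mathbf W_U\in\mathbb R^{(N+1)\times d}$ has orthonormal rows. For $\kappa\in\{0,1\}$, let

$$x_t=\mathbf W_E(z_t)+\kappa\,\widetilde{\mathbf W}_E(z_{t-1}),$$

with the second term absent at $t=1$. With $\sigma$ the softmax, the logits are $\xi=\xi_{\rm ff}+\xi_{\rm attn}$, where

$$\xi_{\rm ff}=\mathbf W_U\mathbf W_Fx_T,\qquad \xi_{\rm attn}=\mathbf W_U\sum_{t\le T}\big[\sigma(x_T^\top\mathbf W_{QK}x_{1:T})\big]_t\,\mathbf W_Vx_t .$$

Chen et al. define the model with $\kappa=1$, but their proof computes the logits of the model with $\kappa=0$. We treat both.

**Training.** Starting from $\mathbf W_F=\mathbf W_V=\mathbf W_{QK}=0$, we take one gradient step on the average cross-entropy loss of $m$ i.i.d. examples. The learning rates of $\mathbf W_F$ and $\mathbf W_V$ are $\eta_f,\eta_v>0$.

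**Testing.** A test sequence is any $z^*\in[N+1]^T$ with $z^*_T=q$, as in the task. From now on, $\xi_{\rm ff},\xi_{\rm attn}$ denote its logits after the step. We write $\bar\xi_{\rm ff},\bar\xi_{\rm attn}$ for the corresponding logits after a step on the population loss. Let $\hat q$ and $\hat r$ be the fractions of positions of $z^*$ that hold $\tau$ and $q$, respectively. For $\delta\in(0,1)$, put

$$\Delta(\xi)=\xi_\tau-\max_{j\le N}\xi_j,\qquad \hat\alpha=\alpha^2\hat q+\alpha(1-\hat q),$$

$$L=\ln\frac{2(N+1)}{\delta},\qquad \lambda=\frac Lm,\qquad \rho=\frac1N+\frac1T,\qquad v=\frac\rho N=\frac1{TN}+\frac1{N^2}.$$

Implicit constants depend only on $\alpha$ unless we say otherwise.

### 2.2 The Theorem of Chen et al. (2025)

In this notation, their Theorem 1 assumes $N,T\gg1$ and $\alpha=\Theta(1)$. It states that with probability $1-\delta$, every test sequence satisfies

$$\big|\Delta(\xi_{\rm ff})-\eta_f\alpha\big|\le\eta_f\,O(\sqrt\lambda),\qquad
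\Big|\Delta(\xi_{\rm attn})-\frac{\eta_v\hat\alpha}{N}\Big|\le\eta_v\,O\big(\sqrt{v\lambda}+\lambda\big).\tag{1}$$

The original proof uses $N,T\gg1$ to discard lower-order terms and the contribution of the final trigger to the token counts. One may therefore read (1) either as holding up to these terms, or as holding literally once $N$ and $T$ are large enough. We prove both versions.

## 3 One-layer Transformer after One Gradient Step

We first state the theorem, and then show that its form cannot be brought closer to (1). The proofs are in Appendices A and B.

### 3.1 Both layers pick up the noise, at different scales

**Theorem 1** (Margins after one gradient step). *Let $N,T\ge2$, $m\ge1$, $\delta\in(0,1)$ and $\kappa\in\{0,1\}$.*

*(a) For every test sequence,*

$$\Delta(\bar\xi_{\rm ff})=\eta_f\Big(\alpha+O\Big(\frac1N\Big)\Big),\qquad
\Delta(\bar\xi_{\rm attn})=\eta_v\Big(\frac{(1+\kappa)\hat\alpha}{N}+\frac{\alpha\hat r}{T}+O(v)\Big).$$

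*(b) With probability at least $1-\delta$, simultaneously for all test sequences,*

$$\big|\Delta(\xi_{\rm ff})-\Delta(\bar\xi_{\rm ff})\big|\le\eta_f\,O(\sqrt\lambda),\qquad
\big|\Delta(\xi_{\rm attn})-\Delta(\bar\xi_{\rm attn})\big|\le\eta_v\,O\Big(\sqrt{v\lambda}+\rho\lambda+\frac{\hat r}{T}\sqrt\lambda\Big).$$

*(c) Suppose $\min\{N^2,T\}\ge c\,m/L$ for a constant $c>0$. On the same event, with constants depending also on $c$,*

$$\begin{aligned}
\big|\Delta(\xi_{\rm ff})-\eta_f\alpha\big|&\le\eta_f\,O\Bigg(\sqrt{\frac Lm}\Bigg),\\
\Big|\Delta(\xi_{\rm attn})-(1+\kappa)\frac{\eta_v\hat\alpha}{N}\Big|&\le\eta_v\,O\Bigg(\sqrt{\Big(\frac1{TN}+\frac1{N^2}\Big)\frac Lm}+\frac Lm\Bigg).
\end{aligned}$$

We note three consequences.

i. For $\kappa=0$, part (c) is exactly (1). For $\kappa=1$, the attention margin doubles, because each token is seen through two embeddings. This factor can be absorbed into $\eta_v$.

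ii. Parts (a) and (b) require no relation between $N$, $T$ and $m$. They give (1) with the discarded terms made explicit: the remainders $O(1/N)$ and $O(v)$, and the terms in $\hat r/T$ from the final trigger. They also improve the term $\lambda$ to $\rho\lambda$.

iii. Let $\theta=(1+N/T)\lambda$, so that $\sqrt{v\lambda}=\sqrt\theta/N$, $\rho\lambda=\theta/N$ and $\lambda\le\theta$. Since $\hat\alpha\ge\alpha^2$, parts (a) and (b) give

$$\Delta(\xi_{\rm attn})=\eta_v\Big(\frac{(1+\kappa)\hat\alpha}{N}+\frac{\alpha\hat r}{T}\Big)\Big(1+O\big(\rho+\sqrt\theta+\theta\big)\Big).$$

For large $N$ and $T$, attention therefore predicts the noise once $m$ exceeds a sufficiently large constant times $(1+N/T)L$.

### 3.2 The size condition and the factor of two are necessary

**Proposition 2** (Range of validity of (1)). *Fix $C>0$ and let $\delta<1/2$. Say that (1) holds if it holds with implicit constant $C$, for all test sequences, with probability at least $1-\delta$.*

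*(a) If $\kappa=0$ and (1) holds, then $\min\{N^2,T\}\ge c\,m/L$ for some $c=c(\alpha,C)>0$.*

*(b) If $\kappa=1$, $\delta=1/4$ and $m=T=N^2$, then (1) fails for all large $N$.*

In particular, (1) cannot hold literally as $m\to\infty$ with $N,T$ fixed. For $\kappa=0$, Theorem 1(c) proves it on the whole range where it is true, up to constants.

## 4 Discussion and Limitations

The first-step margins follow from one fact about the data: the trigger is rarely entered and quickly left. The sharper bound also refines the interpretation of the theorem. When $T\ge N$, order $L$ samples suffice for both layers, so what separates them at the first step is the scale of their margins.

Like the original result, ours concerns one step, orthonormal embeddings and uniform background transitions. We do not revisit Theorems 2 and 3 of Chen et al. (2025), on the later dynamics of $\mathbf W_{QK}$ and on low-rank truncation.

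## A Proof of Theorem 1

Write $\hat{\mathbb E}$ for the average over the training sample and $e_y\in\mathbb R^{N+1}$ for the one-hot vector of the label. Define the token frequencies

$$g_k=\frac1T\sum_{t<T}\mathbb 1\{z_t=k\}.$$

A star marks a quantity computed from the test sequence.

### A.1 Gradients for $\mathbf W_F$ and $\mathbf W_V$

Since $\mathbf W_V=0$ initially, $\mathbf W_{QK}$ has zero gradient, and attention is uniform both before and after the step. Each block thus has the form $\mathbf W_U\mathbf Wh$, with $h=x_T$ for the feed-forward layer and, for attention,

$$h=\frac1T\sum_{t\le T}x_t=\frac1T\mathbf W_E(q)+\sum_kg_k\big(\mathbf W_E(k)+\kappa\widetilde{\mathbf W}_E(k)\big).$$

At $\xi=0$, the negative gradient of the loss in $\xi$ is $e_y-u$, where $u$ is the uniform probability vector. One step with rate $\eta$ gives $\mathbf W=\eta\,\mathbf W_U^\top\hat{\mathbb E}[(e_y-u)h^\top]$. The test logits of the block are then $\eta\,\hat{\mathbb E}[K(e_y-u)]$, where $K=\langle h,h^*\rangle$. The term in $u$ shifts all logits equally, so for each block

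$$\Delta(\xi)=\eta\,\Delta\big(\hat{\mathbb E}[Ke_y]\big),\qquad \Delta(\bar\xi)=\eta\,\Delta\big(\mathbb E[Ke_y]\big).\tag{2}$$

By orthonormality,

$$K_{\rm ff}=1+\kappa\,\mathbb 1\{z_{T-1}=z^*_{T-1}\},\qquad K_{\rm attn}=\frac{\hat r}{T}+\sum_kc_kg_k,\tag{3}$$

where the weights $c_k=(1+\kappa)g_k^*+\mathbb 1\{k=q\}/T$ are nonnegative and sum to at most $2$.

### A.2 Moments of the Token Frequencies

**Lemma A.1.** *Let $w_k=1$ for $k\le N$ and $w_\tau=\alpha$. For every token $k$, position $t<T$ and integer $p\ge1$,*

$$\text{(i)}\ \ \mathbb P(z_t=k\mid\bar y)\le\frac2{\alpha N},\qquad
\text{(ii)}\ \ \mathbb E[g_k^p]\le p!\,\frac2{\alpha N}\Big(\frac{2\rho}\alpha\Big)^{p-1},\qquad
\text{(iii)}\ \ \mathbb E[g_k]=\frac{w_k}N+O(v).$$

*Proof.* Condition on any value of $\bar y$, possibly $q$, and let $P$ be the transition matrix. Splitting on whether the previous token is $q$ gives, for all tokens $a,k$ and all $t\ge1$,

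$$P^t(a,q)\le\frac1N+(1-\alpha)P^{t-1}(a,q),\qquad P^t(a,k)\le\frac1N+P^{t-1}(a,q).$$

Iterating the first inequality yields $P^t(a,q)\le\frac1{\alpha N}+(1-\alpha)^t\,\mathbb 1\{a=q\}$ for $t\ge0$. The second then gives

$$P^t(a,k)\le\frac2{\alpha N}+(1-\alpha)^{t-1}\,\mathbb 1\{a=q\}\qquad(t\ge1).\tag{4}$$

(i) The token $z_1$ is distributed like a successor of $\tau$, so $z_t$ has law $P^t(\tau,\cdot)$. Apply (4) with $a=\tau$.

(ii) By (4), the expected number of visits to $k$ starting from $k$ satisfies

$$\sum_{s=0}^{T}P^s(k,k)\le1+\frac1\alpha+\frac{2T}{\alpha N}\le\frac{2T\rho}\alpha .$$

Expand $(Tg_k)^p$, order the $p$ times, and sum over the first time and the gaps:

$$\mathbb E\big[(Tg_k)^p\mid\bar y\big]\le p!\sum_{1\le t_1\le\dots\le t_p<T}P^{t_1}(\tau,k)\prod_{i=2}^pP^{t_i-t_{i-1}}(k,k)\le p!\,\frac{2T}{\alpha N}\Big(\frac{2T\rho}\alpha\Big)^{p-1}.$$

Divide by $T^p$ and average over $\bar y$.

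(iii) For $k\le N$ and $2\le t<T$, part (i) and $\mathbb P(\bar y=k)=1/N$ give

$$\mathbb P(z_t=k)=\frac{\mathbb P(z_{t-1}\ne q)}N+(1-\alpha)\,\mathbb P(\bar y=k,\ z_{t-1}=q)=\frac1N+O(N^{-2}).$$

The estimate also holds at $t=1$, since $z_1$ is uniform. Taking $k=q$, we obtain $\mathbb P(z_t=\tau)=\alpha\,\mathbb P(z_{t-1}=q)=\alpha/N+O(N^{-2})$ for $2\le t<T$. Summing over positions, every token $k$ satisfies

$$T\,\mathbb E[g_k]=(T-2)\Big(\frac{w_k}N+O(N^{-2})\Big)+O\Big(\frac1N\Big),$$

which is (iii). ∎

### A.3 Completing the Proof of Theorem 1

**Part (a).** The coin that chooses $y$ is independent of $(\bar y,z_{1:T})$. Hence, for either block,

$$\Delta\big(\mathbb E[Ke_y]\big)=\alpha\,\mathbb E[K]-\frac{1-\alpha}N\max_{j\le N}\mathbb E[K\mid\bar y=j].\tag{5}$$

By (3) and Lemma A.1(i), $\mathbb E[K_{\rm ff}\mid\bar y]=1+O(1/N)$, which proves the first claim. Likewise $\mathbb E[K_{\rm attn}\mid\bar y]=O(\rho)$, so for attention the last term of (5) is $O(v)$. The definition of $c_k$ gives $\alpha\sum_kc_kw_k=(1+\kappa)\hat\alpha-\alpha\kappa/T$. By Lemma A.1(iii), therefore,

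$$\alpha\,\mathbb E[K_{\rm attn}]=\frac{\alpha\hat r}T+\frac{(1+\kappa)\hat\alpha}N+O(v).$$

**Part (b).** Consider the variables $X=\varphi\cdot\mathbb 1\{y=j\}$, where $\varphi$ is $1$, $\mathbb 1\{z_{T-1}=k\}$ or $g_k$, and $j,k$ range over all tokens. There are at most $3(N+1)^2$ of them, and none depends on the test sequence.

Apply Bernstein's inequality (Lemma C.1) to each, with $s=3L$. For the first two kinds, take $a=b=1$ and note that the deviation is also at most $1$. For the third, $0\le X\le g_k$, so Lemma A.1(ii) allows $a=2/(\alpha N)$ and $b=2\rho/\alpha$. Outside an event of probability at most $6(N+1)^2e^{-3L}\le\delta$, all these variables satisfy

$$\big|\hat{\mathbb E}X-\mathbb EX\big|=\begin{cases}O(\sqrt\lambda),&\varphi=1\text{ or }\mathbb 1\{z_{T-1}=k\},\\[2pt] O(\sqrt{v\lambda}+\rho\lambda),&\varphi=g_k.\end{cases}$$

By (3), each coordinate of $K_{\rm ff}\,e_y$ is a sum of at most two variables from the first line. Each coordinate of $K_{\rm attn}\,e_y$ is $\hat r/T$ times a variable from the first line, plus a nonnegative combination of variables from the second line with total weight at most $2$. Since $|\Delta(\xi)-\Delta(\xi')|\le2\|\xi-\xi'\|_\infty$, part (b) follows from (2).

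**Part (c).** The hypothesis says that $1/N^2$ and $1/T$ are $O(\lambda)$. Thus $1/N=O(\sqrt\lambda)$, and each of $v$, $\hat r/T$, $\rho\lambda$ and $\hat r\sqrt\lambda/T\le\lambda+T^{-2}$ is $O(\lambda)$. Now combine (a) and (b). ∎

## B Proof of Proposition 2

Here constants may depend on $\alpha$ and $C$. Suppose that (1) holds. Since $\delta<1/2$, some training sample satisfies both (1) and the bounds of Theorem 1.

**Part (a).** For $\kappa=0$ we have $K_{\rm ff}=1$, so (5) gives $\Delta(\bar\xi_{\rm ff})=\eta_f(\alpha-(1-\alpha)/N)$ exactly. Comparing (1) with Theorem 1(b) yields $1/N=O(\sqrt\lambda)$, and hence $v=O(\lambda+\sqrt\lambda/T)$.

Next take $z^*=(q,\dots,q)$, which has $\hat r=1$ and occurs with positive probability in the task. Comparing (1) with Theorem 1(a) and (b), and using $\sqrt{v\lambda}\le v+\lambda$, we get

$$\frac1T\le C'\Big(\lambda+\frac{\sqrt\lambda}T\Big)$$

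for a constant $C'$. If $C'\sqrt\lambda\le1/2$, then $1/T\le2C'\lambda$. Otherwise $1/T\le1\le4C'^2\lambda$. So both $1/N^2$ and $1/T$ are $O(L/m)$.

**Part (b).** With these parameters Theorem 1(c) applies. Its attention error and that of (1) are both $\eta_v\,O(N^{-2}\ln N)$. Their centers differ by $\eta_v\hat\alpha/N\ge\eta_v\alpha^2/N$, a contradiction for large $N$. ∎

## C A Useful Lemma

The following is the standard moment form of Bernstein's inequality (see Boucheron et al., 2013, Theorem 2.10). We include the usual proof.

**Lemma C.1.** *Let $a,b,s>0$, and suppose $\mathbb E|X|^p\le p!\,a\,b^{p-1}$ for all integers $p\ge2$. With probability at least $1-2e^{-s}$, the average of $m$ independent copies of $X$ satisfies*

$$\big|\hat{\mathbb E}X-\mathbb EX\big|\le2\sqrt{\frac{abs}m}+\frac{bs}m .$$

*Proof.* For $0<\gamma<1/b$, the exponential series and $\ln x\le x-1$ give

$$\ln\mathbb E\,e^{\pm\gamma(X-\mathbb EX)}\le\frac{ab\gamma^2}{1-b\gamma}.$$

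By Markov's inequality, each of $\pm(\hat{\mathbb E}X-\mathbb EX)$ exceeds $\frac{ab\gamma}{1-b\gamma}+\frac s{m\gamma}$ with probability at most $e^{-s}$. Choose $1/\gamma=b+\sqrt{abm/s}$. ∎
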